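\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Quantum algorithms for SVD-based analysis of data streams:\\
an exponential memory advantage without assumptions on the data}
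\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that a quantum computer with logarithmically many qubits can measure how well an arbitrary matrix is represented by its principal components.
The entries of an $n\times m$ matrix arrive as a classical stream, in worst-case order.
With $\poly(\log(nm)/\eta)$ passes and $O(\log(nm/\eta))$ qubits, we estimate the fraction of variance explained by the top $k$ components to error $\eta$, for all $k$ at once.
The gate count is nearly linear in the length of the stream, data loading included.
We use no QRAM and assume nothing about sparsity, rank, spectral gaps, or conditioning.
The underlying routine samples singular values to relative precision, and also prepares the truncated SVD as a quantum state.
We prove that classical algorithms with poly-logarithmically many passes need $n^{1-O(\sqrt{\eta})}$ bits for the same task on $n\times n$ matrices, and $n^{1/2-o(1)}$ bits for every fixed error below $1/2$.
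\end{abstract}

\noindent\textbf{Keywords:} quantum computing, streaming algorithms, singular value decomposition, principal component analysis, latent semantic analysis, space lower bounds

\section{Introduction}
Quantum linear algebra is one of the main routes by which quantum computers are expected to help with data analysis.
Kerenidis and Prakash \cite{KP} showed how to estimate the singular values of a matrix stored in a quantum random access memory (QRAM).
Bellante, Luongo, and Zanero \cite{BLZ} turned this into a toolbox for principal component analysis (PCA), correspondence analysis (CA), and latent semantic analysis (LSA).
Their central routine samples each singular value with probability equal to the share of variance it explains, which tells the analyst how good a $k$-dimensional representation can be.
It keeps the whole dataset in QRAM, and in the worst case its cost grows polynomially with $k$.
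On low-rank data, algorithms of this kind gain only a polynomial factor over classical sampling \cite{Tang,BT,CHKO}.
Bellante et al.\ left open what quantum algorithms can gain when the data arrive as a stream.

We prove that the gain in memory is exponential, with an algorithm that works for every matrix.
From poly-logarithmically many passes over the entries, in any order, it samples the singular values to \emph{relative} precision (Theorem~\ref{thm:sample}).
The samples determine the entire explained-variance curve (Theorem~\ref{thm:curve}), and the same circuit prepares the truncated SVD as a quantum state (Theorem~\ref{thm:project}).
No parameter of the matrix enters the number of passes or qubits, except the logarithm of its size.
For classical algorithms, the product of passes and memory must be almost linear in the dimension (Theorem~\ref{thm:fine}).
It must be $\Omega(\sqrt n)$ even to tell whether the top $k$ components explain $99\%$ or $1\%$ of the variance (Theorem~\ref{thm:coarse}).

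The closest earlier result is the exponential memory advantage of Zhao et al.\ \cite{Zhao}.
They emulate quantum oracles from random samples, and perform dimension reduction on sparse data with a spectral gap and a guiding vector.
For general matrices, emulating the oracle of \cite{BLZ} is not enough, because the task needs polynomially many queries to it (Claim~\ref{cl:qram}).
We instead use a pass as a product formula, with one rotation for each entry.
For a dense matrix in a bad order, this formula can be completely wrong in operator norm.
We show that its error at evolution time $t$ is nevertheless $O(t^2\norm{\m A}_F^2\log(nm))$ in \emph{trace} norm.
Resolving a singular value $\sigma$ takes time about $1/\sigma$, so the number of damaged directions grows as $1/\sigma^2$.
Each direction at that scale carries variance $\sigma^2$, and the two factors cancel.
This cancellation holds at every scale, provided that the larger singular values have been removed first.

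Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:methods} gives the quantum algorithms, and Section~\ref{sec:apps} adapts them to raw data.
Section~\ref{sec:lower} proves the lower bounds.
The appendix contains a mixing lemma used there and a discussion of related work.

\section{Quantum preliminaries and notation}\label{sec:prelim}
\subsection{Notation}
The input is a non-zero matrix $\m A=\sum_{i=1}^r\sigma_i\m u_i\m v_i^T\in\R^{n\times m}$ with $n,m\ge2$ and $\sigma_1\ge\dots\ge\sigma_r>0$.
As in \cite{BLZ}, the \emph{factor score ratios} are $\lambda^{(i)}=\sigma_i^2/\norm{\m A}_F^2$, and we set $\lambda^{(i)}=0$ for $i>r$.
The fraction of variance explained by the top $k$ components is
\[
p_k=\lambda^{(1)}+\dots+\lambda^{(k)}.
\]
For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$, and $\norm{\cdot}_1$ are the spectral, Frobenius, and trace norms.
We use $\norm{\m X\m Y}_1\le\norm{\m X}_F\norm{\m Y}_F$ and $\norm{\m X}_F^2\le\norm{\m X}\,\norm{\m X}_1$.
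The symbol $\Ot(f)$ stands for $O(f\polylog f)$, so it does not hide powers of $\log(nm)$ in our pass bounds.

The \emph{dilation} of $\m A$ is
\[
\m H=\begin{pmatrix}0&\m A\\ \m A^T&0\end{pmatrix},\qquad \norm{\m H}_F^2=2\norm{\m A}_F^2 .
\]
It has orthonormal eigenvectors $\m w_i^\pm=(\m u_i,\pm\m v_i)/\sqrt2$ with eigenvalues $\pm\sigma_i$.
We identify $\m u_i$ with $(\m u_i,0)=(\m w_i^++\m w_i^-)/\sqrt2$, and regard
\[
\ket{\m A}=\frac1{\norm{\m A}_F}\sum_{i,j}a_{ij}\ket i\ket j=\sum_i\sqrt{\lambda^{(i)}}\,\ket{\m u_i}\ket{\m v_i}
\]
as a vector of $\mathbb C^{n+m}\otimes\mathbb C^m$.

\subsection{Quantum preliminaries}
\paragraph{Data access.} All access to the data is classical and sequential.

\begin{definition}[Streaming access to a matrix]\label{def:stream}
A stream for $\m A$ is a list of $M\ge2$ triples $(i,j,a_{ij})$ in which each position occurs at most once.
Unlisted entries are zero, and entries are fixed-point numbers of $O(\log(nm))$ bits.
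In one \emph{pass}, the algorithm reads the triples one at a time and updates its memory after each.
The order is arbitrary and is fixed before the algorithm starts.
\end{definition}

A quantum update is a circuit of one- and two-qubit gates chosen by a classical controller, possibly with measurements.
In Section~\ref{sec:methods}, the controller stores only counters, partial sums of squares, and measurement outcomes.
Its memory is polynomial in $\log(nm)$ and in the inverse precision parameters.
We treat rotation angles as exact, since rounding them to poly-logarithmically many bits adds negligible error.
Our algorithms tolerate a different order in each pass.
Our classical lower bounds hold for a fixed order, with unlimited time and free randomness.

\begin{claim}[Loading the matrix]\label{cl:load}
Two passes compute $\norm{\m A}_F$ and prepare $\ket{\m A}$, with $O(\log(nm))$ qubits and $O(\log(nm))$ gates per triple.
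\end{claim}
\begin{proof}
The first pass sums the squares of the entries. Rescale so that $\norm{\m A}_F=1$.
In the second pass, keep the sum $c$ of the squares read so far and the state $\sqrt{1-c}\,\ket\bot+\sum_{\text{read}}a_{ij}\ket i\ket j$, where $\ket\bot$ is an additional basis state.
A non-zero entry $a_{ij}$ is absorbed by the rotation with sine $a_{ij}/\sqrt{1-c}$ in the plane of $\ket\bot$ and $\ket i\ket j$.
A rotation between two basis states costs $O(\log(nm))$ gates.
\end{proof}

\paragraph{Useful subroutines.} We need only the textbook form of phase estimation.

\begin{theorem}[Phase estimation \cite{CEMM}]\label{thm:pe}
Let $T$ be a power of two.
Phase estimation uses $\log_2T$ control qubits and one controlled call to each of $\m V,\m V^2,\m V^4,\dots,\m V^{T/2}$.
On an eigenvector of $\m V$ with eigenvalue $e^{\ii\phi}$, it returns $y\in\{0,\dots,T-1\}$ with probability $\abs{\frac1T\sum_{c=0}^{T-1}e^{\ii c(\phi-2\pi y/T)}}^2$.
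With probability at least $8/\pi^2$, the angle $2\pi y/T$ is within $2\pi/T$ of $\phi$ modulo $2\pi$.
\end{theorem}

We call $2\pi\min(y,T-y)/T$ the \emph{reading}.
Its distribution is the same for $\phi$ and $-\phi$.
If $\abs\phi\le\pi$, it is within $2\pi/T$ of $\abs\phi$ with probability at least $8/\pi^2$.
By Hoeffding's inequality, the median of an odd number $R$ of independent readings misses this accuracy with probability at most $e^{-R/6}$.

\paragraph{Data output.} We turn samples into estimates with the following inequality.

\begin{theorem}[Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}]\label{thm:dkw}
The empirical distribution function of $K$ independent samples of a real random variable is uniformly within $\gamma$ of the true one, with probability at least $1-2e^{-2K\gamma^2}$.
\end{theorem}

On this event, the empirical mean of every monotone function with values in $[0,1]$ is within $\gamma$ of its expectation.

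\section{New quantum methods}\label{sec:methods}
In the algorithm and the proofs of this section, the entries are rescaled so that $\norm{\m A}_F=1$.
We write $\Lambda=\lceil\log_2M\rceil$.

\subsection{Evolving under the data matrix}
Let $\m A_s$ be the matrix that contains only the $s$-th entry of the stream, and let $\m H_s$ be its dilation.
The unitary $e^{\ii t\m H_s}$ rotates two basis states into each other.
Hence one pass implements
\[
\m W(t)=e^{\ii t\m H_M}\cdots e^{\ii t\m H_1},
\]
or its controlled version, with $O(\log(nm))$ gates per triple.

\begin{lemma}[Accuracy of one pass]\label{lem:pass}
For every real $t$ and every order of the stream,
\begin{equation}\label{eq:pass}
\norm{\m W(t)-e^{\ii t\m H}}_1\le\Lambda t^2 .
\end{equation}
The same holds for any decomposition $\m A=\sum_{s=1}^M\m A_s$ with $\tr(\m A_s^T\m A_{s'})\ge0$ for all $s,s'$.
\end{lemma}
\begin{proof}
For Hermitian $\m X,\m Y$ we have
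\[
\frac{d}{d\tau}\Big(e^{-\ii\tau(\m X+\m Y)}e^{\ii\tau\m Y}e^{\ii\tau\m X}\Big)
=\ii\,e^{-\ii\tau(\m X+\m Y)}\,[e^{\ii\tau\m Y},\m X]\,e^{\ii\tau\m X},
\]
and $\norm{[e^{\ii\tau\m Y},\m X]}_1=\norm{e^{\ii\tau\m Y}\m Xe^{-\ii\tau\m Y}-\m X}_1\le\abs\tau\,\norm{[\m X,\m Y]}_1$.
Integrating gives
\begin{equation}\label{eq:two}
\norm{e^{\ii t\m Y}e^{\ii t\m X}-e^{\ii t(\m X+\m Y)}}_1
\le\frac{t^2}2\norm{[\m X,\m Y]}_1
\le\frac{t^2}2\big(\norm{\m X}_F^2+\norm{\m Y}_F^2\big).
\end{equation}
For an interval $I$ of the stream, let $\m H_I=\sum_{s\in I}\m H_s$.
Let $\Delta(I)$ be the trace-norm distance between $e^{\ii t\m H_I}$ and the ordered product of the rotations in $I$.
We prove by induction on $d$ that $\abs I\le2^d$ implies $\Delta(I)\le d\,t^2\norm{\m H_I}_F^2/2$.

If $\abs I\le1$, then $\Delta(I)=0$.
Otherwise, split $I$ into consecutive intervals $I_1,I_2$ of length at most $2^{d-1}$.
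Since $\tr(\m H_{I_1}\m H_{I_2})\ge0$, we have $\norm{\m H_{I_1}}_F^2+\norm{\m H_{I_2}}_F^2\le\norm{\m H_I}_F^2$.
Unitary invariance, Eq.~\eqref{eq:two}, and the induction hypothesis give
\[
\Delta(I)\le\Delta(I_1)+\Delta(I_2)+\frac{t^2}2\big(\norm{\m H_{I_1}}_F^2+\norm{\m H_{I_2}}_F^2\big)\le\frac{d\,t^2}2\norm{\m H_I}_F^2 .
\]
For the whole stream, $d=\Lambda$ and $\norm{\m H}_F^2=2$.
\end{proof}

\begin{corollary}[Accuracy of a call]\label{cor:call}
Let $h,\nu$ be positive integers and let $\theta>0$.
The unitary $\m V$ obtained from $h\nu$ passes with $t=\pm1/(\theta\nu)$ satisfies
\[
\norm{\m V-e^{\pm\ii h\m H/\theta}}_F^2\le\frac{2h\Lambda}{\nu\theta^2}.
\]
\end{corollary}
\begin{proof}
The trace-norm errors of the passes add up to at most $h\nu\Lambda t^2=h\Lambda/(\nu\theta^2)$.
A difference of two unitaries has spectral norm at most $2$.
\end{proof}

\subsection{Sampling the singular values}
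Corollary~\ref{cor:call} allows about $\Lambda/(\nu\theta^2)$ directions to be corrupted.
These might be the top singular vectors, so we cannot run phase estimation directly at a small scale $\theta$.
Algorithm~\ref{alg:sample} descends through the scales $\theta_j=2^{-j}$ and stops as soon as it sees a large phase.
A singular vector is then exposed only to scales at least comparable to its own singular value.

Given $\epsilon,\beta\in(0,1/2]$, the parameters are:
\begin{itemize}
\item $T$, the least power of two with $T\ge8\pi/\epsilon$;
\item $J$, the least integer with $\min(n,m)\,4^{-J}\le\beta$;
\item $R$, the least odd integer with $(J+1)e^{-R/6}\le\beta$;
\item $\nu=\lceil(J+1)R^2T\Lambda/\beta\rceil$.
\end{itemize}

\begin{algorithm}[H]
\caption{Streaming singular value sampling.}\label{alg:sample}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Streaming access to $\m A$. Precision parameters $\epsilon,\beta$.
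\Statex \textbf{Output:} An estimate $\overline\sigma$ of a singular value drawn according to the factor score ratios.
\State Prepare $\ket{\m A}$ with Claim~\ref{cl:load}.
\For{stage $j=0,1,\dots,J$}
\State Run $R$ phase estimations of size $T$ for $e^{\ii\m H/\theta_j}$ on the first register.
\Statex \hspace{\algorithmicindent}Implement each call to $e^{\ii h\m H/\theta_j}$ with $h\nu$ passes, as in Corollary~\ref{cor:call}.
\State Let $z_j$ be the median reading. If $z_j\ge1/2$, stop and output $\overline\sigma=\theta_jz_j$.
\EndFor
\State Output $\overline\sigma=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Streaming singular value sampling]\label{thm:sample}
Let there be streaming access to any $\m A\in\R^{n\times m}$, and let $\epsilon,\delta\in(0,1/2]$.
There is a quantum algorithm whose output $\overline\sigma$ can be coupled with an index $i$, distributed according to $\lambda^{(i)}$, so that
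\[
\Pr\big[\,\abs{\overline\sigma-\sigma_i}\le\epsilon\sigma_i\,\big]\ge1-\delta .
\]
It makes $\Ot\big(\log^3(nm)/(\epsilon^2\delta)\big)$ passes and uses $O(\log(nm/\epsilon))$ qubits.
On average, it applies $O(M\log(nm))$ gates per pass.
\end{theorem}

We first analyze the \emph{ideal} algorithm, in which all calls are exact, and then bound its distance from the streaming one.
For $0<\abs x\le1$, let $j(x)$ be the least $j\le J$ with $\theta_j\le\abs x$, and let $j(x)=J$ if there is none.
In both cases $\abs x\le2\theta_{j(x)}$, so
\begin{equation}\label{eq:geom}
\abs x\le2\theta_j\ \text{ for all }j\le j(x),\qquad\sum_{j\le j(x)}\frac{x^2}{\theta_j^2}\le\frac{16}3 .
\end{equation}

\begin{lemma}[The ideal algorithm]\label{lem:ideal}
Let the first register hold an eigenvector of $\m H$ with eigenvalue $x$, where $\abs x\ge\theta_J$.
With probability at least $1-\beta$, the ideal algorithm stops at a stage $j\le j(x)$ and its output is within $\epsilon\abs x$ of $\abs x$.
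\end{lemma}
\begin{proof}
Exact calls preserve the eigenvector, so the readings are independent.
By Eq.~\eqref{eq:geom}, the phases $x/\theta_j$ with $j\le j(x)$ lie in $[-2,2]$.
With probability at least $1-(J+1)e^{-R/6}\ge1-\beta$, every median $z_j$ computed in these stages is within $2\pi/T\le\epsilon/4$ of $\abs x/\theta_j$.
Assume this.
If stage $j(x)$ is reached, then $z_{j(x)}\ge1-\epsilon/4$ and the algorithm stops.
At the stopping stage $j$ we have $\abs x/\theta_j\ge1/2-\epsilon/4\ge1/4$.
The error is therefore at most $\theta_j\epsilon/4\le\epsilon\abs x$.
\end{proof}

To compare the two algorithms, we defer their measurements.
Give each phase estimation fresh control qubits, and control the whole of stage $j$ on the event that no earlier stage has stopped.
The loop of the ideal algorithm becomes a unitary $\mathcal U$, and $\overline\sigma$ is a function of the ancillas in the computational basis.
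Section~\ref{sec:project} also needs the circuit $\mathcal U^\dagger\mathcal D\,\mathcal U$, where $\mathcal D$ flips a further ancilla according to some function of $\overline\sigma$.
For either circuit $\mathcal Q$, let $\widetilde{\mathcal Q}$ be obtained by implementing every call with Corollary~\ref{cor:call}.
The calls of $\mathcal U^\dagger$ use negative $t$, so the stream is never read backwards.

\begin{lemma}[Accuracy of the streaming circuit]\label{lem:sim}
For $\mathcal Q=\mathcal U$ and for $\mathcal Q=\mathcal U^\dagger\mathcal D\,\mathcal U$,
\[
\norm{(\widetilde{\mathcal Q}-\mathcal Q)\ket{\m A}\ket0}^2\le540\,\beta .
\]
\end{lemma}
\begin{proof}
Let $\m w$ range over the vectors $\m w_i^\pm$, and let $x$ denote the eigenvalue of $\m w$.
For each call, let $\m E$ be the difference between the implemented unitary and the exact one.
Define
\[
e_j(\m w)=\sum_{\text{calls of stage }j}\norm{\m E\m w},\qquad
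\mathrm{err}(\m w)=\norm{(\widetilde{\mathcal Q}-\mathcal Q)\ket{\m w}\ket0},
\]
where the sum includes the calls of the inverse of stage $j$, if present.
There are at most $2R$ calls for each $h\in\{1,2,4,\dots,T/2\}$.
Minkowski's inequality and Corollary~\ref{cor:call} give
\[
\Big(\sum_{\m w}e_j(\m w)^2\Big)^{1/2}\le\sum_{\text{calls}}\norm{\m E}_F
\le\frac{2R}{\theta_j}\sqrt{\frac{2\Lambda}\nu}\,\frac{\sqrt T}{\sqrt2-1}
\le\frac{7R}{\theta_j}\sqrt{\frac{T\Lambda}\nu}.
\]
By the choice of $\nu$,
\begin{equation}\label{eq:budget}
\sum_{j=0}^J\theta_j^2\sum_{\m w}e_j(\m w)^2\le49\beta .
\end{equation}

Next we show that
\begin{equation}\label{eq:hybrid}
\mathrm{err}(\m w)\le\sum_{j\le j(x)}e_j(\m w)+2\sqrt\beta .
\end{equation}
The error of a product of unitaries is at most the sum of the errors of its factors, each evaluated on the \emph{ideal} state that precedes it.
Here every ideal state has the form $\ket{\m w}\otimes\ket{\text{ancillas}}$.
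The error operator of a controlled call is $\m E$ tensored with a projector on the ancillas, so the call contributes at most $\norm{\m E\m w}$.
This accounts for the stages $j\le j(x)$ and their inverses.

The later stages, together with $\mathcal D$ and their inverses if present, are consecutive in the circuit.
We treat them as a single factor.
If $j(x)=J$, this factor contains no calls and is exact.
Otherwise $\abs x\ge\theta_J$.
The ideal and streaming versions of the factor agree on the subspace where some stage $j\le j(x)$ has stopped, because all later stages are switched off there.
By Lemma~\ref{lem:ideal}, the ideal state has a component of norm at most $\sqrt\beta$ outside this subspace.
The factor thus contributes at most $2\sqrt\beta$, which proves Eq.~\eqref{eq:hybrid}.

By Cauchy--Schwarz and Eq.~\eqref{eq:geom},
\[
x^2\Big(\sum_{j\le j(x)}e_j(\m w)\Big)^2
=\Big(\sum_{j\le j(x)}\frac{\abs x}{\theta_j}\cdot\theta_je_j(\m w)\Big)^2
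\le\frac{16}3\sum_{j=0}^J\theta_j^2e_j(\m w)^2 .
\]
We sum over $\m w$, using Eqs.~\eqref{eq:budget} and \eqref{eq:hybrid} and $\sum_{\m w}x^2=2$:
\[
\sum_{\m w}x^2\,\mathrm{err}(\m w)^2\le2\cdot\frac{16}3\cdot49\beta+2\cdot4\beta\cdot2\le540\beta .
\]
Neither circuit acts on the second register, where the $\m v_i$ are orthonormal. Therefore
\[
\norm{(\widetilde{\mathcal Q}-\mathcal Q)\ket{\m A}\ket0}^2
=\sum_i\sigma_i^2\norm{(\widetilde{\mathcal Q}-\mathcal Q)\ket{\m u_i}\ket0}^2
\le\sum_i\sigma_i^2\big(\mathrm{err}(\m w_i^+)^2+\mathrm{err}(\m w_i^-)^2\big)\le540\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Run Algorithm~\ref{alg:sample} with $\beta=\delta/610$.
For the analysis only, measure the second register in an orthonormal basis containing the $\m v_i$, and call the outcome $i$.
The loop does not touch this register, so $i$ has distribution $\lambda^{(i)}$.
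This defines the coupling.

Consider the ideal algorithm conditioned on $i$.
Its output is an equal mixture of the outputs on $\m w_i^+$ and $\m w_i^-$.
By Lemma~\ref{lem:ideal}, the overall probability that $\abs{\overline\sigma-\sigma_i}>\epsilon\sigma_i$ is at most $\beta+\sum_{\sigma_i<\theta_J}\sigma_i^2\le2\beta$.
This event corresponds to a projector on the final state.
By Lemma~\ref{lem:sim}, its probability in the streaming algorithm is at most $(\sqrt{2\beta}+\sqrt{540\beta})^2\le610\beta=\delta$.

The number of passes is at most $2+(J+1)RT\nu=O(\Lambda J^2R^3/(\epsilon^2\delta))$.
Here $\Lambda=O(\log(nm))$, $J=O(\log(nm/\delta))$, and $R=O(\log(J/\delta))$.
Once a phase estimation ends, its control qubits serve only as controls, so they can be measured and reused.
This gives the qubit count.
The rotations dominate the gate count.
\end{proof}

The sampler of \cite{BLZ} costs about $\mu(\m A)/\epsilon$ QRAM queries per sample for additive error $\epsilon$, where $\mu(\m A)\le\norm{\m A}_F$ is a normalization factor.
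On a Hadamard matrix, constant relative precision then takes about $\sqrt n$ queries.
Theorem~\ref{thm:sample} needs $\Ot(\log^3n)$ passes.

\subsection{Estimating the quality of every representation}
A sample reveals a singular value, but not its position in the sorted spectrum.
A variational formula recovers $p_k$ without this information, and without a gap at the $k$-th singular value.

\begin{theorem}[Streaming explained variance]\label{thm:curve}
Let there be streaming access to any $\m A\in\R^{n\times m}$, and let $\eta\in(0,1/2]$.
There is a quantum algorithm that outputs $O(1/\eta^2)$ numbers, which determine estimates $\overline p_k$ such that, with probability at least $0.9$,
\[
\abs{\overline p_k-p_k}\le\eta\qquad\text{for all }k\ge1 .
\]
It uses $O(\log(nm/\eta))$ qubits and $\Ot(\log^3(nm)/\eta^5)$ passes.
With $O(1/\eta^2)$ times more qubits, $\Ot(\log^3(nm)/\eta^3)$ passes suffice.
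In both cases it applies $M\cdot\Ot(\log^4(nm)/\eta^5)$ gates.
\end{theorem}
\begin{proof}
For $s>0$, let $g_s(X)=\max(0,1-s/X)$, with $g_s(0)=0$.
Let $X=\lambda^{(i)}$, where $i$ has distribution $\lambda^{(i)}$. Then
\begin{equation}\label{eq:var}
p_k=\inf_{s>0}\Big(ks+\sum_i\max(0,\lambda^{(i)}-s)\Big)=\inf_{s>0}\big(ks+\E g_s(X)\big).
\end{equation}
Indeed, $\lambda\le s+\max(0,\lambda-s)$ shows that every $s$ gives an upper bound on $p_k$.
Equality holds at $s=\lambda^{(k)}$, or as $s\to0$ if $k>r$.

Draw $K=\lceil6/\eta^2\rceil$ samples from Theorem~\ref{thm:sample} with $\epsilon=\delta=\eta/8$, either sequentially or during the same passes.
Output their squares $\overline X_1,\dots,\overline X_K$, and define
\[
\overline p_k=\inf_{s>0}\Big(ks+\frac1K\sum_{l=1}^Kg_s(\overline X_l)\Big).
\]
Each $g_s$ is monotone, takes values in $[0,1]$, and is $1$-Lipschitz as a function of $\ln X$.
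Under the coupling, $\abs{\ln\overline X-\ln X}\le3\epsilon$ except with probability $\delta$.
Hence $\abs{\E g_s(\overline X)-\E g_s(X)}\le3\epsilon+\delta=\eta/2$ for all $s$.
By Theorem~\ref{thm:dkw}, with probability at least $1-2e^{-3}\ge0.9$, all the empirical means are within $\eta/2$ of $\E g_s(\overline X)$.
The functions of $s$ that define $p_k$ and $\overline p_k$ then differ by at most $\eta$, and so do their infima.
\end{proof}

The theorem also selects the number of components.
Given a target $p\le1-\eta$, the least $k$ with $\overline p_k\ge p$ retains at least $p-\eta$ of the variance.
It is no larger than the number of components needed to retain $p+\eta$.

\subsection{Preparing the SVD representation}\label{sec:project}
Even one singular vector is too large for our memory when it is written out classically.
The truncated matrix does fit as a quantum state, from which one can sample entries or projected data points.

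\begin{theorem}[Streaming truncated SVD]\label{thm:project}
Let there be streaming access to any $\m A\in\R^{n\times m}$. Let $\theta>0$ and $\epsilon,\delta\in(0,1/2]$.
There are numbers $c_i\in[0,1]$, with $c_i=1$ if $\sigma_i\ge(1+\epsilon)\theta$ and $c_i=0$ if $\sigma_i\le(1-\epsilon)\theta$, for which the following holds.
A quantum algorithm with $\Ot(\log^3(nm)/(\epsilon\delta)^2)$ passes and $\polylog(nm/(\epsilon\delta))$ qubits prepares a state whose component with all ancillas equal to zero is within distance $\delta$ of
\[
\frac1{\norm{\m A}_F}\sum_ic_i\,\sigma_i\ket{\m u_i}\ket{\m v_i}.
\]
\end{theorem}
\begin{proof}
Use the parameters $\epsilon/2$ and $\beta=\delta^2/610$, and let $\mathcal D$ flip its ancilla when $\overline\sigma<\theta$.
Apply the streaming version of $\mathcal U^\dagger\mathcal D\,\mathcal U$ to $\ket{\m A}\ket0$.
It needs $O(JR\log T+\log(nm))$ qubits.

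The zero-ancilla block of the ideal circuit multiplies an eigenvector with eigenvalue $x$ by $c(x)=\Pr[\overline\sigma\ge\theta\mid x]$.
This function is even, so the block multiplies $\m u_i$ by $c(\sigma_i)$.
Let $c_i$ be $1$ or $0$ in the two ranges of the statement, and let $c_i=c(\sigma_i)$ in between.
Lemma~\ref{lem:ideal} gives $\abs{c_i-c(\sigma_i)}\le\beta$ whenever $\sigma_i\ge\theta_J$.
Thus $\sum_i\sigma_i^2(c_i-c(\sigma_i))^2\le\beta^2+\beta\le2\beta$.
By Lemma~\ref{lem:sim}, the total distance is at most $\sqrt{2\beta}+\sqrt{540\beta}\le\delta$.
\end{proof}

\emph{Remark.} The proofs of Theorems~\ref{thm:sample}, \ref{thm:curve}, and \ref{thm:project} use the stream in only three ways.
\begin{enumerate}
\item They prepare $\ket{\m A}$. An error in this state changes the final state by the same amount.
\item They normalize $\m A$. Dividing by any number between $\norm{\m A}_F$ and $2\norm{\m A}_F$ suffices: then $\abs x\le1$ and $\lambda^{(i)}\le4\sigma_i^2$, so the squared errors grow by a factor of at most $4$.
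Theorem~\ref{thm:curve} also needs $\norm{\m A}_F$ to relative error a small multiple of $\eta$, to convert singular values into ratios.
\item They implement controlled unitaries that satisfy Eq.~\eqref{eq:pass}. The number of passes is linear in the constant $\Lambda$ of that bound.
\end{enumerate}
The next section uses this remark to handle other kinds of streams.

\section{Applications to machine learning}\label{sec:apps}
\subsection{Principal component analysis}
\paragraph{Model.} PCA uses the SVD of the centered matrix $\m A_c=(\m I-\m 1\m 1^T/n)\m A$.
If the stream is already centered, Section~\ref{sec:methods} applies as it stands.
Otherwise we cannot store the $m$ column means, but we can subtract them coherently.

\begin{corollary}[Streaming PCA on uncentered data]
Let there be streaming access to $\m A$, and let $\kappa\ge\norm{\m A}_F^2/\norm{\m A_c}_F^2$ be known.
Theorems~\ref{thm:sample}, \ref{thm:curve}, and \ref{thm:project} hold for $\m A_c$, with the pass bounds multiplied by $O(\kappa)$.
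In Theorem~\ref{thm:project}, the preparation may additionally fail with probability $\delta$.
\end{corollary}
\begin{proof}
Prepare $\ket{\m A}$ and measure whether its first register is orthogonal to $\m 1$.
This yields $\ket{\m A_c}$ with probability $\norm{\m A_c}_F^2/\norm{\m A}_F^2\ge1/\kappa$.
By a Chernoff bound, $O(\kappa\epsilon^{-2}\log(1/\delta))$ attempts estimate $\norm{\m A_c}_F$ to relative error $\epsilon$, with failure probability $\delta$.

Normalize so that $\norm{\m A_c}_F\le1$, and hence $\norm{\m A}_F^2\le\kappa$.
Let $\m O=(\m I-2\,\m 1\m 1^T/n)\oplus\m I$.
The dilation of $\m A_c$ is $\m H_c=(\m H+\m O\m H\m O)/2$.
By Lemma~\ref{lem:pass}, rescaled, and Eq.~\eqref{eq:two},
\[
\norm{\m O\,\m W(t/2)\,\m O\,\m W(t/2)-e^{\ii t\m H_c}}_1\le2\cdot\frac{\kappa\Lambda t^2}4+\frac{\kappa t^2}2\le\kappa\Lambda t^2 .
\]
This is Eq.~\eqref{eq:pass} with constant $\kappa\Lambda$, at the cost of two passes.
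\end{proof}

\subsection{Latent semantic analysis}
\paragraph{Model.} LSA uses the SVD of the table that counts the occurrences of word $i$ in document $j$.
A raw corpus does not list these counts.
It is a stream of $M$ pairs $(i,j)$, each of which adds one to $a_{ij}$.

\begin{corollary}[Streaming LSA on a raw corpus]
Theorems~\ref{thm:sample}, \ref{thm:curve}, and \ref{thm:project} hold for streams of unit increments in arbitrary order.
The passes, the memory, and the gates per increment are polynomial in $\log(nmM)$ and in the inverse precision parameters.
In Theorem~\ref{thm:project}, the preparation may additionally fail with probability $\delta$.
\end{corollary}
\begin{proof}
Increments have non-negative inner products, so Lemma~\ref{lem:pass} applies.
It remains to estimate $\norm{\m A}_F$ and to prepare $\ket{\m A}$, which we do one qubit at a time as in \cite{GR}.

Index the entries by strings of $b=\lceil\log_2n\rceil+\lceil\log_2m\rceil$ bits.
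For a prefix $w$, let $F_w$ be the sum of the squared entries whose index starts with $w$.
The sketch of Alon, Matias, and Szegedy \cite{AMS} estimates a sum of squares to relative error $\gamma$, with failure probability $\delta'$.
It uses $O(\gamma^{-2}\log(1/\delta'))$ counters, each a signed sum of the increments with four-wise independent signs.
Take $\delta'=2^{-b-1}\delta$ and fix one classical seed.
With probability at least $1-\delta$, the estimates satisfy $\abs{\overline F_w-F_w}\le\gamma F_w$ for all prefixes $w$.
The empty prefix gives the norm.

The change of a counter is a function of the seed, the increment, and $w$.
One pass therefore computes the counters of $w0$ and $w1$ for a superposition of prefixes $w$.
We rotate the next qubit so that its probabilities are proportional to $\overline F_{w0}$ and $\overline F_{w1}$, and erase the counters with a second pass.
After $2b$ passes, every amplitude is at least $(\frac{1-\gamma}{1+\gamma})^{b/2}\ge1-b\gamma$ times the corresponding amplitude of $\ket{\m A}$.
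The state is then within $\sqrt{2b\gamma}$ of $\ket{\m A}$.
It suffices to take $\gamma$ polynomially small in $1/b$ and the precision parameters.
\end{proof}

For correspondence analysis, Section~\ref{sec:methods} applies when the stream lists the standardized residuals of the contingency table.
We have no algorithm that starts from the raw table.

\section{Lower bounds}\label{sec:lower}
We first show that the memory of Theorem~\ref{thm:curve} is out of reach of classical algorithms.
We then show that a quantum algorithm cannot replace the passes by a single pass or by a few QRAM queries.
In all statements, the algorithm must succeed with probability at least $2/3$.

\subsection{Classical algorithms}
The hard matrices are built from blocks in $\SO(N)$.
Densities on this group are taken with respect to the Haar probability measure.
The convolution $f*g$ is the density of the product of independent elements with densities $f$ and $g$.
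The following lemma is a variant of the mixing results of Ellis, Kindler, Lifshitz, and Minzer \cite{EKLM}.
Appendix~\ref{app:mix} proves it in the form that we need.

\begin{lemma}[Mixing of rotations]\label{lem:mix}
Let $N$ be odd, $\ell\ge2$, and $C\ge1$. Suppose that $\xi=N(400C/N)^\ell\le1/2$.
If $f_1,\dots,f_\ell$ are densities on $\SO(N)$ bounded by $e^C$, then
\[
\norm{f_1*\dots*f_\ell-1}_{L^2}^2\le2\xi+e^{-C}.
\]
\end{lemma}

Each hard stream has $L$ consecutive segments, and segment $e$ is determined by a matrix $\m X_e\in\SO(N)$.
We round the entries to $O(\log n)$ bits, so that $\m A$ moves by at most $n^{-10}$ in Frobenius norm.
Since $p_k$ is the maximum of $\norm{\m A\m\Pi}_F^2/\norm{\m A}_F^2$ over rank-$k$ projectors $\m\Pi$, rounding changes it by $O(n^{-10})$.
This is smaller than all the margins below.
Let $\PP_0$ be the distribution under which the $\m X_e$ are independent and Haar distributed.
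A \emph{rectangle} is a product of $L$ measurable subsets of $\SO(N)$.

\begin{claim}[From streams to rectangles]\label{cl:rect}
Let $\PP_1$ satisfy $\PP_1(\mathcal R)\ge0.95\,\PP_0(\mathcal R)$ for all rectangles with $\PP_0(\mathcal R)\ge e^{-C}$.
Consider a classical algorithm with $\sP$ passes and $\sS$ bits, where $L\sP\sS+5\le C$.
Its output distributions under $\PP_0$ and $\PP_1$ are within $0.06$ in total variation.
\end{claim}
\begin{proof}
Fix the random bits, and record the memory at the end of each segment of each pass.
There are at most $2^{L\sP\sS}$ records.
Each record determines the output, and the inputs that produce it form a rectangle.
The distance is at most $\sum_{\mathcal R}\max(0,\PP_0(\mathcal R)-\PP_1(\mathcal R))$.
The rectangles with $\PP_0(\mathcal R)<e^{-C}$ contribute at most $e^{-5}<0.01$, and the others at most $0.05$.
\end{proof}

For a rectangle $\mathcal R=\prod_e\mathcal R_e$, let $f_e$ be the density of the uniform distribution on $\mathcal R_e$. Then
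\begin{equation}\label{eq:ratio}
\frac{\PP_1(\mathcal R)}{\PP_0(\mathcal R)}=\E_{\PP_1}\prod_ef_e(\m X_e),\qquad
\prod_e\sup f_e=\frac1{\PP_0(\mathcal R)},\qquad\sup f_e\ge1 .
\end{equation}

\begin{theorem}[Almost linear classical memory]\label{thm:fine}
Let $L$ be a positive multiple of $4$, let $N\ge3$ be odd, and let $n=LN$.
A classical algorithm with $\sP$ passes and $\sS$ bits that estimates $p_{n/2}$ of $n\times n$ matrices to error $1/(3L^2)$ satisfies
\[
\sP\sS=\Omega\big(n^{1-2/L}/L^2\big).
\]
This holds even if the matrix arrives row by row.
\end{theorem}
\begin{proof}
Let $\m K$ be the $L\times L$ block matrix with $\m X_e$ in position $(e,e+1\bmod L)$ and zeros elsewhere.
Let $\m A=\m I+\m K$, and let segment $e$ list the $e$-th block row.
For $\m Z\in\SO(N)$, let $\PP_{\m Z}$ choose $\m X_1,\dots,\m X_{L-1}$ independently from the Haar measure, and $\m X_L$ so that $\m X_1\cdots\m X_L=\m Z$.
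We compare $\m Z=\m I$ with $\m Z=\mathrm{diag}(-1,\dots,-1,1)$.

Conjugating $\m K$ by the block diagonal matrix with blocks $\m X_1\cdots\m X_{e-1}$ replaces its blocks by $\m I,\dots,\m I,\m Z$.
Each diagonal entry $z$ of $\m Z$ therefore contributes the $L$-th roots of $z$ to the eigenvalues $e^{\ii\phi}$ of $\m K$.
As $\m K$ is orthogonal, the squared singular values of $\m A$ are the numbers $2+2\cos\phi$.
The angles are invariant under a shift by $\pi$, so
\[
p_{n/2}=\frac12+\frac1{2n}\sum_\phi\abs{\cos\phi}.
\]
Since $4$ divides $L$, the sum of $\abs{\cos\phi}$ is $2\cot(\pi/L)$ over the $L$-th roots of $1$, and $2/\sin(\pi/L)$ over those of $-1$.
The difference is
\begin{equation}\label{eq:gap}
2\tan\frac\pi{2L}\ge\frac\pi L .
\end{equation}
The two values of $p_{n/2}$ thus differ by at least $(N-1)\pi/(2NL^2)>1/L^2$.
Hence the outputs of the algorithm under the two distributions are at least $1/3$ apart in total variation.

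Let $\ell=L/2$ and $C=N^{1-2/L}/4000$, and suppose that $L\sP\sS+5\le C$.
Take a rectangle with $\PP_0(\mathcal R)\ge e^{-C}$, and put $g=f_1*\dots*f_\ell$ and $g'=f_{\ell+1}*\dots*f_L$.
In Lemma~\ref{lem:mix} we have $\xi=10^{-\ell}\le0.01$.
So $\norm{g-1}_{L^2}^2$ and $\norm{g'-1}_{L^2}^2$ are both at most $0.03$.
By Eq.~\eqref{eq:ratio} and Cauchy--Schwarz, for either choice of $\m Z$,
\[
\frac{\PP_{\m Z}(\mathcal R)}{\PP_0(\mathcal R)}=(g*g')(\m Z)
=1+\int\big(g(\m Z\m Y^T)-1\big)\big(g'(\m Y)-1\big)\,d\m Y\ge0.97 .
\]
By Claim~\ref{cl:rect}, the two output distributions are within $0.12$ of each other, a contradiction.
Therefore $6L\sP\sS\ge L\sP\sS+5>C$, and the bound follows from $N=n/L$.
\end{proof}

For a small constant error $\eta$, the choice $L=\Theta(1/\sqrt\eta)$ gives $\sP\sS\ge n^{1-O(\sqrt\eta)}$.
The choice $L=\Theta(\log n)$ gives $\sP\sS=\Omega(n/\log^2n)$ at error $\Theta(1/\log^2n)$, where the quantum algorithm is still poly-logarithmic.
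Other values of $n$ are covered by padding with zeros.

The last bound is optimal up to poly-logarithmic factors.
Measuring the second register of $\ket{\m A}$ does not change the output of Algorithm~\ref{alg:sample}.
A classical algorithm can therefore sample a column according to its squared norm and simulate the remaining state vector, which has dimension $(n+m)T$.

The next theorem shows that the classical difficulty is not caused by asking for high precision.

\begin{theorem}[No coarse classical estimate]\label{thm:coarse}
Let $N\ge3$ be odd, let $q\ge400$ be an integer, and let $n=qN$.
A classical algorithm with $\sP$ passes and $\sS$ bits that distinguishes $n\times n$ matrices with $p_N\ge1-1/n$ from those with $p_N\le15/\sqrt q$ satisfies
\[
\sP\sS=\Omega\big(\sqrt N/q^4\big).
\]
In particular, estimating the explained variance to any fixed error $\eta<1/2$ requires $\sP\sS=\Omega(\sqrt n)$.
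\end{theorem}
\begin{proof}
Let $\m A$ consist of $q\times q$ blocks $\m X_{ab}\in\SO(N)$, with one block per segment, so $L=q^2$.
Under $\PP_1$, let $\m X_{ab}=\m U_a\m V_b^T$, where the $\m U_a$ and $\m V_b$ are independent Haar matrices.
Then $\m A$ has rank $N$, and $p_N=1$ before rounding.

Under $\PP_0$, the expectation of $\tr(\m X_{ab}\m X_{a'b}^T\m X_{a'b'}\m X_{ab'}^T)$ is $N$ if $a=a'$ or $b=b'$, and zero otherwise.
Hence $\E\sum_i\sigma_i^4\le2q^3N$, while $\norm{\m A}_F^2=q^2N$.
By Markov's inequality, $\sum_i(\lambda^{(i)})^2\le200/(qN)$ with probability at least $0.99$.
In that case Cauchy--Schwarz gives $p_N\le\sqrt{200/q}<15/\sqrt q$.
The outputs of the algorithm under $\PP_0$ and $\PP_1$ are thus more than $0.3$ apart in total variation.

Define $C$ by $C+1=5\cdot10^{-7}\sqrt N/q^2$.
We may assume that $C+1\ge17q^2$, since otherwise the claimed bound is a constant.
By Lemma~\ref{lem:mix}, any two densities $f,\varphi$ bounded by $e^{C+1}$ then satisfy
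\begin{equation}\label{eq:chi}
\norm{f*\varphi-1}_{L^2}^2\le\chi:=2\cdot10^{-7}/q^4 .
\end{equation}
Take a rectangle with $\PP_0(\mathcal R)\ge e^{-C}$, and define
\[
y_{b,a}=\int\prod_{a'\le a}f_{a'b}(\m U_{a'}\m V^T)\,d\m V,\qquad y_{b,0}=1 .
\]
Integrating out the $\m V_b$ in Eq.~\eqref{eq:ratio} gives $\PP_1(\mathcal R)/\PP_0(\mathcal R)=\E\prod_by_{b,q}$.

Fix $b$ and reveal $\m U_1,\dots,\m U_q$ in turn.
Since each $f_{ab}$ has mean one, $y_{b,a}$ is a martingale in $a$.
Suppose that $y_{b,a-1}\in[1/2,2]$. Then
\[
\varphi(\m V)=\frac1{y_{b,a-1}}\prod_{a'<a}f_{a'b}(\m U_{a'}\m V^T)
\]
is a density bounded by $2e^C$, and $y_{b,a}=y_{b,a-1}\,(f_{ab}*\varphi)(\m U_a)$.
By Eq.~\eqref{eq:chi}, the conditional variance of this step is at most $4\chi$.

Stop the martingale when its distance from $1$ first exceeds $1/(100q)$.
The stopped martingale has variance at most $4q\chi$.
By Chebyshev's inequality, it is stopped with probability at most $4\cdot10^4q^3\chi$.
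A union bound over $b$ shows that all the $y_{b,q}$ are at least $1-1/(100q)$, with probability at least $0.99$.
The $y_{b,q}$ are always non-negative, so
\[
\frac{\PP_1(\mathcal R)}{\PP_0(\mathcal R)}\ge0.99\Big(1-\frac1{100q}\Big)^q\ge0.98 .
\]
Claim~\ref{cl:rect} now forces $q^2\sP\sS+5>C$, which is the stated bound.
For the last assertion, take a constant $q$ with $15/\sqrt q<1-2\eta$ and let $n$ grow.
\end{proof}

\subsection{Quantum algorithms with other kinds of access}
In the Boolean hidden hypermatching problem, Alice has $x\in\{\pm1\}^N$.
Bob has $N/(4t)$ disjoint $t$-tuples of indices, each with a sign $w$.
The products $w\,x_{i_1}\cdots x_{i_t}$ are promised to be equal for all his tuples, and he must output their value.
For constant $t$, a one-way quantum protocol needs $\Omega(N^{1-2/t})$ qubits \cite{SWY,AD}.
The reduction below follows the approach of Li and Woodruff \cite{LW}.

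\begin{claim}[One pass is not enough]\label{cl:onepass}
Let $L\ge8$ be a constant multiple of $4$.
A one-pass quantum algorithm that estimates the explained variance of $n\times n$ matrices to error $1/(4L^2)$ needs $\Omega(n^{1-4/L})$ qubits and bits in total.
\end{claim}
\begin{proof}
Let $t=L/2$, and let $\m e_i,\m e_i'$, for $i\le N$, be the standard basis of $\R^{2N}$.
Alice streams the rows $\m e_i+x_i\m e_i'$ and sends the memory to Bob.
For each tuple, Bob streams $\m e'_{i_s}+\m e_{i_{s+1}}$ for $s<t$, and $\m e'_{i_t}+w\,\m e_{i_1}$.
There are $n'=5N/4$ non-zero rows, and we pad the matrix to size $2N\times2N$.

Each tuple creates a block $\m I+\m K$, where $\m K$ is a signed cyclic shift of length $L$ whose signs multiply to $w\,x_{i_1}\cdots x_{i_t}$.
Each unmatched row of Alice contributes the squared singular value $2$.
As in Theorem~\ref{thm:fine}, $p_{n'/2}=1/2+\sum\abs{\cos\phi}/(2n')$, where the sum runs over the eigenvalues of the shifts.
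By Eq.~\eqref{eq:gap}, the two possible answers give values that differ by at least $\frac N{4t}\cdot\frac\pi L\cdot\frac1{2n'}=\frac\pi{5L^2}$.
This is more than twice the error, so Bob learns the answer.
\end{proof}

\begin{claim}[A few QRAM queries are not enough]\label{cl:qram}
Suppose that $\m A$ is given by the quantum access of \cite{BLZ}, namely by unitaries that prepare its normalized rows and its vector of row norms.
Estimating $p_{n/2}$ to error $1/5$ requires $\Omega(n^{1/3})$ queries.
\end{claim}
\begin{proof}
For $f:[n]\to[2n]$, let row $i$ of $\m A$ be the basis vector $\m e_{f(i)}$.
The quantum access can be implemented with $O(1)$ queries to $f$.
We have $p_{n/2}=1/2$ if $f$ is one-to-one, and $p_{n/2}=1$ if $f$ is two-to-one.
Distinguishing these cases takes $\Omega(n^{1/3})$ quantum queries \cite{AS}.
\end{proof}

\section{Conclusions}
The explained variance of an arbitrary matrix can be estimated with logarithmically many qubits, poly-logarithmically many passes, and a nearly linear number of gates.
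A classical algorithm with a comparable number of passes needs exponentially more memory.
The comparison is unconditional, and both algorithms receive the same classical input.

The advantage is in memory, and we do not claim a speed-up in time.
Our algorithms do not output classical singular vectors.
We have not optimized the number of passes, which is too large for practical use with the present constants.

Three questions remain open.
The first is whether a constant number of passes suffices for constant error, as Claim~\ref{cl:onepass} excludes only a single pass.
The second concerns streams with deletions, where the inner products in Lemma~\ref{lem:pass} can be negative.
The third is correspondence analysis from a raw contingency table, where each rotation angle depends on marginals that do not fit in memory.

\appendix
\section{Mixing of rotations}\label{app:mix}
This appendix proves Lemma~\ref{lem:mix}.
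Its main step, Eq.~\eqref{eq:level}, is a form of the level-$d$ inequality of \cite{EKLM}.
The idea of coupling $\SO(N)$ with a Gaussian matrix also comes from that work.
We use the polar decomposition for the coupling, which keeps the argument short.

Let $N=2h+1$. We use the following standard facts.
\begin{enumerate}
\item The irreducible representations $\pi_\alpha$ of $\SO(N)$ are indexed by the partitions $\alpha$ with at most $h$ parts.
If $\abs\alpha=d$, then $\pi_\alpha$ occurs in the complexification of the space of \emph{traceless} tensors in $(\R^N)^{\otimes d}$.
These are the tensors whose contraction over any two indices vanishes \cite[\S19.5]{FH}.
In particular, $\sum_{\abs\alpha=d}\dim\pi_\alpha\le N^d$.
\item Every dominant weight below $\alpha$ is a weight of $\pi_\alpha$, and the set of weights is invariant under sign changes \cite[\S21]{Hum}.
For $j\le\min(\abs\alpha,h)$, the weight $(1^j,0^{h-j})$ is below $\alpha$, because its partial sums are at most those of $\alpha$.
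Hence $\dim\pi_\alpha\ge2^{\min(\abs\alpha,h)}$.
\item Let $\widehat f(\alpha)=\int f\pi_\alpha$.
Then $\norm f_{L^2}^2=\sum_\alpha\dim\pi_\alpha\norm{\widehat f(\alpha)}_F^2$, and convolution multiplies the matrices $\widehat f(\alpha)$.
For a density, $\norm{\widehat f(\alpha)}\le1$.
\item A polynomial $\Phi$ of degree at most $d$ in Gaussian variables satisfies $\norm\Phi_{L^u}\le(u-1)^{d/2}\norm\Phi_{L^2}$ for $u\ge2$ \cite[Chapter 5]{Janson}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We first show that a density $f\le e^C$ satisfies
\begin{equation}\label{eq:level}
\norm{\widehat f(\alpha)}_F^2\le(400C/N)^d\qquad\text{whenever }1\le d=\abs\alpha\le6C .
\end{equation}
Let $\m\Pi$ project onto the traceless tensors of order $d$.
It commutes with $\m O^{\otimes d}$ for every orthogonal $\m O$.
By Fact 1, it suffices to bound the Frobenius norm of $\m B=\m\Pi\,\E_{\m O\sim f}[\m O^{\otimes d}]\,\m\Pi$.

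Let $\m G$ be an $N\times N$ matrix of independent centered Gaussians of variance $1/N$.
In its polar decomposition $\m G=\m O\m Y$, the factor $\m O$ is Haar distributed on $\mathrm O(N)$ and independent of $\m Y=(\m G^T\m G)^{1/2}$.
The law of $\m Y$ is invariant under orthogonal conjugation, so $\E\ln\m Y=c\,\m I$ with $c=\E\ln\det\m Y/N$.
The variable $N^N\det\m Y^2$ is distributed as a product of independent $\chi_j^2$ variables, for $j=1,\dots,N$.
Since $\E\ln\chi_j^2\ge\ln j-2$ and $\ln N!\ge N\ln N-N$, we get $c\ge-3/2$.
For a unit tensor $\m z$, two applications of Jensen's inequality give
\[
\E\langle\m z,\m Y^{\otimes d}\m z\rangle\ge\exp\langle\m z,\E[\ln\m Y^{\otimes d}]\,\m z\rangle=e^{cd}\ge e^{-3d/2}.
\]

Now draw $\m O\sim f$ independently of $\m Y$, and set
\[
\m B'=\m\Pi\,\E[(\m O\m Y)^{\otimes d}]\,\m\Pi=\m B\cdot\m\Pi\,\E[\m Y^{\otimes d}]\,\m\Pi .
\]
The last factor is symmetric, with eigenvalues at least $e^{-3d/2}$ on the range of $\m\Pi$.
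Hence $\norm{\m B}_F\le e^{3d/2}\norm{\m B'}_F$.
We may assume that $\m B'\ne0$, and define $\Phi(\m G)=\tr(\m B'^T\m G^{\otimes d})/\norm{\m B'}_F$.

Expand $\E\Phi(\m G)^2$ by Wick's formula.
A pairing that joins two factors of the same copy of $\Phi$ contracts two row indices of $\m B'$, so it contributes zero.
Each of the other $d!$ pairings contributes at most $N^{-d}$, by Cauchy--Schwarz.
Thus $\norm\Phi_{L^2}^2\le(d/N)^d$.
The law of $\m O\m Y$ with $\m O\sim f$ has density at most $2e^C\le e^{2C}$ with respect to the law of $\m G$.
H\"older's inequality and Fact 4, with $u=12C/d\ge2$, give
\[
\norm{\m B'}_F=\E\Phi(\m O\m Y)\le e^{2C/u}\,u^{d/2}(d/N)^{d/2}=e^{d/6}(12C/N)^{d/2}.
\]
Since $12e^{10/3}<400$, Eq.~\eqref{eq:level} follows.

By Fact 3,
\[
\norm{f_1*\dots*f_\ell-1}_{L^2}^2=\sum_{\abs\alpha\ge1}\dim\pi_\alpha\,\norm{\widehat f_1(\alpha)\cdots\widehat f_\ell(\alpha)}_F^2 .
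\]
By Fact 1 and Eq.~\eqref{eq:level}, the terms with $\abs\alpha\le6C$ sum to at most $\sum_{d\ge1}\xi^d\le2\xi$.
The hypothesis on $\xi$ implies $400C<N$, so $h\ge6C$.
By Fact 2, the remaining representations have dimension at least $2^{6C}\ge e^{4C}$.
For these, $\norm{\widehat f_2(\alpha)}_F^2\le e^{-4C}\norm{f_2}_{L^2}^2\le e^{-3C}$.
Their terms therefore sum to at most $e^{-3C}\norm{f_1}_{L^2}^2\le e^{-C}$.
\end{proof}

\section{Related works}
\paragraph{Algorithms with QRAM.}
Sampling singular values by running an estimator on $\ket{\m A}$ is the approach of Bellante et al.\ \cite{BLZ}, and goes back to quantum PCA \cite{LMR}.
The truncation with a transition band in Theorem~\ref{thm:project} is the one used by Kerenidis and Prakash \cite{KP}.
Following Tang \cite{Tang}, Bakshi and Tang \cite{BT} showed that the gap between quantum and classical algorithms in this model is at most quartic in the Frobenius norm.
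Chakrabarti, Herman, Kim, and Ozgul \cite{CHKO} proved that it is tight.
These classical algorithms use memory polynomial in the stable rank, which is consistent with our lower bounds.

\paragraph{Quantum streaming and communication.}
Kallaugher, Parekh, and Voronova \cite{KPV} proved a one-pass exponential space advantage for maximum directed cut.
Further separations have since appeared \cite{Feng,WY,BDJ}, including a multi-pass algorithm for Shannon entropy.

Zhao et al.\ \cite{Zhao} proved exponential memory advantages for linear systems, classification, and dimension reduction, against classical memory $D^{0.99}$ in dimension $D$.
Applying a small rotation for each data item is also the mechanism of their quantum oracle sketching.
Their analysis relies on random sampling, and their matrix primitives are for sparse matrices.
The two models are incomparable, since they read fresh samples while we reread a worst-case stream.
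Montanaro and Shao \cite{MS} used quantum linear algebra in communication protocols for regression.
What is new here is a poly-logarithmic algorithm for a standard spectral statistic that is correct on every matrix and in every order.

\paragraph{Techniques.}
The commutator bound in Eq.~\eqref{eq:two} is standard for product formulas \cite{CSTWZ}.
Zhao, Zhou, Shaw, Li, and Childs \cite{ZZSLC} observed that such formulas can be much more accurate on average inputs than in the worst case.
The dyadic splitting in Lemma~\ref{lem:pass} is in the spirit of the Rademacher--Menshov inequality.
Phase estimation at geometrically finer scales with early stopping comes from the variable-time algorithms of Ambainis \cite{Amb} and of Childs, Kothari, and Somma \cite{CKS}.
There it saves time, and each scale costs twice as much as the previous one.
Here it protects the large singular vectors from the simulation error, and all scales cost the same.

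\paragraph{Classical streaming.}
Frequent Directions \cite{GLPW} computes a rank-$k$ approximation of a row stream with $O(km/\eta)$ words.
Li and Woodruff \cite{LW} proved almost linear one-pass lower bounds for functions of the singular values.
Braverman et al.\ \cite{BCKLWY} gave multi-pass algorithms for Schatten norms, and Yang \cite{Yang} gave near-optimal bounds for sketching these norms.

Our classical bounds are closest to the work of Arunachalam, Girish, and Lifshitz \cite{AGL}.
They used \cite{EKLM} to prove that estimating the trace of a product of four unitaries takes $\Omega(\sqrt N)$ bits of two-party communication.
The case $L=4$ of Theorem~\ref{thm:fine} is essentially their argument.
We use longer cycles to bring the exponent to $1$, and a complete bipartite pattern to obtain the gap of Theorem~\ref{thm:coarse}.

\end{document}
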